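# The Detection Limit of Multimodal Projection Pursuit in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krause and Liebscher proposed to look for clusters by maximizing the dip over the one-dimensional projections of the data. We determine how weak a multimodal projection this search, or any other method, can tell apart from Gaussian noise. For $N$ Gaussian observations in dimension $2\le d=o(N)$, the largest dip is asymptotic to
$$\delta_N=\Big(\frac{25}{6^8\pi}\Big)^{1/5}\Big(\frac{(d-1)\log(N/d)}{N}\Big)^{3/5}.$$
We construct distributions with a projection of dip at least $(1-\varepsilon)\delta_N$ which no procedure can detect or locate asymptotically better than by guessing. Conversely, every distribution with a projection of dip at least $(1+\varepsilon)\delta_N$ can be detected. The globally maximized dip does this by itself when $d\log(N/d)\gg N^{1/6}$, and together with a goodness-of-fit check otherwise. The limit keeps its order for elliptical noise in dimension $d\ge4$. It rises to order $\sqrt{d/N}$ if the noise is only assumed to have unimodal projections.

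**Keywords.** Projection Pursuit, Dip Test, Unimodality, Spurious Clusters, Minimax Testing, Exact Constants

## 1 Introduction

A projection index assigns a score to each low-dimensional view of a data set, and projection pursuit reports the views which score best. For cluster analysis, Krause and Liebscher [2005] argued that the score should measure multimodality. They chose the dip [Hartigan & Hartigan, 1985], analyzed its derivatives and maximized it by gradient ascent, with good results on data in up to 128 dimensions.

A search over all directions also finds multimodality where none exists. Consider a sample of $N$ points from a Gaussian distribution. Along a direction fixed in advance, its dip has order $N^{-3/5}$, which is asymptotically negligible against the usual critical values of order $N^{-1/2}$. Along the best direction the dip is larger, and a true cluster structure has to compete with it. One may therefore ask how large this spurious dip is, and whether a better index could see beneath it.

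Let $P^a$ be the projection of a distribution $P$ on $\mathbb R^d$ onto the unit vector $a$, and let $M(P)=\sup_a \mathrm D(P^a)$ be its largest dip. For the empirical distribution $P_N$ of an i.i.d. sample $X$, write $\mathrm D_X(a)=\mathrm D(P_N^a)$ and $M_N=M(P_N)$. Unless stated otherwise, $N\to\infty$ and $2\le d=o(N)$, so $d$ may be fixed or growing. Put
$$h=\Big(\frac{(d-1)\log(N/d)}{N}\Big)^{1/5},\qquad \kappa=\Big(\frac{25}{6^8\pi}\Big)^{1/5}\approx0.0861,\qquad \delta_N=\kappa h^3 .$$

| Null hypothesis | Dimension | Smallest reliably detectable $M(P)$ |
|---|---|---|
| Gaussian | $2\le d=o(N)$ | $(1+o(1))\,\delta_N$ |
| Elliptical | $4\le d=o(N)$ | order $\delta_N$ |
| All projections unimodal | $2\le d\le N$ | order $\sqrt{d/N}$ |

Table 1: Minimax detection limits. The lower bounds hold for all tests.

In this paper, we prove that $M_N/\delta_N\to1$ in probability for Gaussian data, and that $\delta_N$ is also the detection limit for arbitrary procedures. The constant $\kappa$ comes from the cheapest way of cutting a valley into a parabola, which we find in Section 3. In Section 4 we hide this valley in a random direction. Below $\delta_N$, the sample is then indistinguishable from noise. Above $\delta_N$, the dip maximizer finds the direction. Section 5 treats the other rows of Table 1. All results concern the global maximum of the dip, and we make no claim about the cost of computing it.

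## 2 Spurious Projections and Tests of Unimodality

This section reviews the closest earlier results and the techniques which we borrow.

**The dip along a given direction.** Hartigan and Hartigan [1985] calibrate the dip with the uniform distribution, for which it has order $N^{-1/2}$. The dip is equivalent to the excess mass statistic of Müller and Sawitzki [1991]. Cheng and Hall [1998] found its limit law, on the scale $N^{-3/5}$, for densities with a quadratic mode. Multivariate tests apply the dip to the coordinates [Wasserman *et al.*, 2014], to distances after random projection [Kolyvakis & Likas, 2023], or to a direction chosen on a separate part of the sample [Guo & Shah, 2023]. These works do not determine the maximum over all directions.

**Exceptional projections of Gaussian data.** This subject goes back to Diaconis and Freedman [1984]. Uniform bounds in Kolmogorov distance, of the kind used by Bickel *et al.* [2018], give $M_N=O_P(\sqrt{d/N})$, which is of larger order than $\delta_N$. For $N/d\to\alpha<\infty$, Montanari and Zhou [2022] bound the set of attainable projections from inside and outside in terms of divergences. Their bounds match up to a logarithmic factor when the divergences involved are comparable. Huang *et al.* [2026] characterize the projections which Lipschitz algorithms can reach, and Grozavescu and Girolami [2026] bound the spurious minima of the kurtosis. We know of no earlier determination of the order of $M_N$, or of the limits in Table 1.

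**Lower bounds.** We use the hidden direction model of non-Gaussian component analysis [Blanchard *et al.*, 2006, Diakonikolas *et al.*, 2017] and the truncated second moment method [Ingster & Suslina, 2003]. That nearly orthogonal alternatives lead to an all-or-nothing transition was shown for Gaussian additive models by Niles-Weed and Zadik [2020]. Obtaining an exact testing constant from an extremal problem in $L_2$ is familiar from Lepski and Tsybakov [2000] and Dümbgen and Spokoiny [2001].

## 3 The dip statistic

A distribution function is *unimodal* if it is convex on $(-\infty,m)$ and concave on $[m,\infty)$ for some $m$. The *dip* $\mathrm D(\nu)$ is the Kolmogorov distance from $\nu$ to the class of unimodal distributions. It is 1-Lipschitz in that distance, and $M(P)$ is invariant under invertible affine maps.

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\Phi$ for the one on $\mathbb R$, $\phi$ for the density of $\Phi$, and $\phi_0=\phi(0)$. Gaussian distributions are always nondegenerate. Implied constants may depend on fixed parameters such as $\varepsilon$, but not on $d$ or $N$. "With high probability" means with probability tending to one, uniformly over the distributions in question. All proofs are in Appendix A.

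### 3.1 Valleys

**Definition 3.1.** A *valley* of $\nu$ of *size* $w>0$ at *level* $\lambda$ consists of three intervals $I_i=(x_{i-1},x_i]$, with $x_0<x_1<x_2<x_3$, such that
$$\nu(I_1)\ge\lambda|I_1|+w,\qquad \nu(I_2)\le\lambda|I_2|-w,\qquad \nu(I_3)\ge\lambda|I_3|+w .$$

The next lemma is a version of the known equivalence of dip and excess mass. We prove it with the taut string of Hartigan and Hartigan [1985].

**Lemma 3.2.** *If $\nu$ has a valley of size $w$, then $\mathrm D(\nu)\ge w/2$. Conversely, if all atoms of $\nu$ have mass at most $m$ and $0<w<2\mathrm D(\nu)-4m$, then $\nu$ has a valley of size $w$.*

### 3.2 The cheapest valley

The three inequalities of a valley can be combined into a single one from which the level drops out.

**Definition 3.3.** For $s=(s_0<s_1<s_2<s_3)$ let $l_i=s_i-s_{i-1}$ and $\ell=s_3-s_0$. Put $c_1=1/(l_1+l_2)$, $c_3=1/(l_2+l_3)$ and $c_2=-c_1-c_3$. The *contrast* of $s$ and its *weight* are
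$$\psi_s=\sum_{i=1}^3\frac{c_i}{l_i}\mathbf 1_{(s_{i-1},s_i]},\qquad A_s=\sum_{i=1}^3\frac{|c_i|}{l_i}.$$

**Lemma 3.4.** *We have $\int\psi_s=0$ and $\int t^2\psi_s(t)\,dt=\ell/3$. For every $\omega>0$,*
$$\Big(\omega A_s+\frac\ell3\Big)^2\ \ge\ c_\star\,\omega^{5/3}\,\|\psi_s\|_2^2,\qquad c_\star=\Big(\frac{9\cdot6^6}{5^5}\Big)^{1/3}.\tag{1}$$
*Equality holds for $l_1=l_3$, $l_2=(2-\sqrt3)\ell$ and a suitable $\ell=\ell(\omega)$.*

The quantity $c_\star\omega^{5/3}$ is the least squared $L_2$ norm of a perturbation which gives the parabola $-t^2$ a valley of size $\omega$. The constant $\kappa$ is chosen so that
$$\omega_\star:=\frac{4\kappa}{\phi_0}\quad\text{satisfies}\quad c_\star\,\omega_\star^{5/3}=\frac8{5\phi_0}.\tag{2}$$

### 3.3 Location of the valleys

The parabola is relevant because a nearly Gaussian distribution can have valleys of size of order $h^3$ only near its mode. Let $T_K$ be the compact set of all $s\in[-K,K]^4$ with $l_1,l_2,l_3\ge1/K$.

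**Lemma 3.5.** *For all $b,B>0$ there is a $K$ such that the following holds for small $h$. Suppose that $|\nu(I)-\Phi(I)|\le Bh^2\Phi(I)+bh^3/2$ for all intervals $I=(x,y]$. Then every valley of $\nu$ of size $bh^3$ has endpoints $hs$ with $s\in T_K$.*

## 4 Multimodal Projection Pursuit in Gaussian Noise

Section 4.1 explains the scaling and states the uniform bound which we use. Section 4.2 contains the lower bound, Section 4.3 the size of the spurious dip, and Section 4.4 the matching positive results.

### 4.1 Approach

Over a window of width $h$ around the mode, the Gaussian density varies by order $h^2$. A perturbation of this height creates a valley of size of order $h^3$ and carries information of order $Nh^5$. Directions which differ by much more than $h$ look at almost disjoint slabs of the data. So there are about $e^L$ nearly independent places to hide the valley, where
$$L=(d-1)\log(1/h).$$
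Our choice of $h$ balances the two effects. Indeed $h\to0$ and
$$Nh^5=(5+o(1))L,\qquad d=o(L).\tag{3}$$

Let $\mathcal S$ be the class of differences $H\setminus H'$ of closed halfspaces, which contains all slabs $\{x<\langle a,\cdot\rangle\le y\}$. Define
$$\Delta(P,P')=\sup_{S\in\mathcal S}\Big|\sqrt{P(S)}-\sqrt{P'(S)}\Big| .$$
If $\Delta(P,P')\le t$, then for all $S\in\mathcal S$ and $0<\eta\le1$,
$$|P'(S)-P(S)|\le2t\sqrt{P(S)}+t^2\le\eta P(S)+2t^2/\eta.\tag{4}$$

We use the relative deviation inequalities of Vapnik and Chervonenkis [Boucheron *et al.*, 2005, Theorem 5.1]. For a class of sets with shatter coefficient $\mathsf S$, each of $\sup(P-P_N)/\sqrt P$ and $\sup(P_N-P)/\sqrt{P_N}$ exceeds $t$ with probability at most $4\mathsf S(2N)e^{-Nt^2/4}$. The larger of these suprema bounds $\Delta(P_N,P)$. For $\mathcal S$, Sauer's lemma gives $\mathsf S(2N)\le(2eN/(d+1))^{2(d+1)}$. Hence there is an absolute constant $C_0$ such that for all $P$, with high probability,
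$$\Delta(P_N,P)\le\tau:=C_0h^{5/2}.\tag{5}$$

### 4.2 An undetectable multimodal direction

**Definition 4.1.** Let $\mathcal R_B$ be the set of functions $r$ with $\int r\phi=0$ and $|r|\le Bh^2\mathbf 1_{[-Bh,Bh]}$. For a unit vector $u$, let $P_{r,u}$ have density $1+r(\langle u,x\rangle)$ with respect to $\gamma$. Its projection onto $u$ is the distribution $Q_r$ with density $(1+r)\phi$.

The following theorem is our main lower bound. It applies to every projection index and every search algorithm.

**Theorem 4.2.** *Let $0<\varepsilon<1$. There are a constant $B$ and functions $r=r_N\in\mathcal R_B$, with $\mathrm D(Q_r)\ge(1-\varepsilon)\delta_N$ for large $N$, which have the following property. Draw $u$ uniformly from the sphere, and then $N$ independent points from $P_{r,u}$. Then*

1. *the total variation distance between the law of the sample and $\gamma^{\otimes N}$ tends to zero;*
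2. *every unit vector $\hat u$ computed from the sample satisfies $\mathbb E\langle\hat u,u\rangle^2\le1/d+o(1)$.*

Thus the two error probabilities of any test add up to at least $1-o(1)$. The value $1/d$ in the second statement is that of a random guess.

### 4.3 The largest dip of noise

Near a Gaussian, a true dip of order $h^3$ survives sampling, even when $h^3$ is much smaller than $N^{-1/2}$.

**Lemma 4.3.** *Fix $C,c,\varepsilon>0$. Suppose that $\Delta(P,G)\le Ch^{5/2}$ for some Gaussian $G$, and that $\mathrm D(P^a)\ge ch^3$ for a non-random $a$. Then $\mathrm D_X(a)\ge(c-\varepsilon)h^3$ with high probability. The first hypothesis holds for all $P_{r,u}$ with $r\in\mathcal R_B$, with $C$ depending only on $B$.*

The next statement bounds the dip in the directions which carry no signal.

**Proposition 4.4.** *Fix $\varepsilon,B>0$ and a sequence $m_N\to\infty$. For a sample from $P_{r,u}$ with $r\in\mathcal R_B$, with high probability,*
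$$\mathrm D_X(a)\le(1+\varepsilon)\delta_N\quad\text{for all }a\text{ with }\sin\angle(a,u)\ge m_Nh .$$
*For a sample from $\gamma$, the same bound holds for all $a$.*

By Theorem 4.2, pure noise looks like a sample with a hidden valley, and so it must contain such a valley itself. This gives the matching lower bound for $M_N$.

**Theorem 4.5.** *For a sample from any Gaussian distribution, $M_N/\delta_N\to1$ in probability.*

### 4.4 Optimality of the dip

**Theorem 4.6.** *Fix $\varepsilon,B>0$, and consider the test which rejects when $M_N>(1+\varepsilon/2)\delta_N$. Its level under Gaussian distributions tends to zero. Moreover:*

1. *It rejects with high probability under all $P_{r,u}$ with $r\in\mathcal R_B$ and $\mathrm D(Q_r)\ge(1+\varepsilon)\delta_N$. In this case, every $\hat a$ with $\mathrm D_X(\hat a)\ge M_N-o(\delta_N)$ satisfies $\sin\angle(\hat a,u)=O_P(h)$.*
2. *If $d\log(N/d)/N^{1/6}\to\infty$, it rejects with high probability under all $P$ with $M(P)\ge(1+\varepsilon)\delta_N$.*
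3. *Let the test also reject when $\inf_G\Delta(P_N,G)>\tau$, where $G$ ranges over the Gaussians. Then its level still tends to zero, and the conclusion of part 2 holds for all $2\le d=o(N)$.*

Parts 2 and 3 need no smoothness or moment assumption on $P$. Together with Theorem 4.2, they show that $\delta_N$ is the exact minimax detection boundary.

### 4.5 A note on critical values

It is tempting to compare the maximized dip with a one-dimensional critical value. For Gaussian noise, this breaks down at a sharply defined dimension.

**Corollary 4.7.** *Fix $c>0$ and $0<\varepsilon<1$, and let $d_N=\frac65(c/\kappa)^{5/3}N^{1/6}/\log N$. For Gaussian data, $\mathbb P(M_N>c/\sqrt N)$ tends to zero if $d\le(1-\varepsilon)d_N$, and to one if $d\ge(1+\varepsilon)d_N$.*

## 5 Generalization to other null distributions

Data without clusters need not be Gaussian. We consider two larger null hypotheses.

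### 5.1 Elliptical distributions

Call $P$ *elliptical* if it is an invertible affine image of the law of $R\Theta$, where $\Theta$ is uniform on the sphere and $R>0$ is independent of $\Theta$. The law of $R$ is arbitrary.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds for $4\le d=o(N)$. Under all elliptical distributions, $M_N<Ch^3$ with high probability. There is a test of the elliptical distributions against $\{P:M(P)\ge Ch^3\}$ whose two error probabilities tend to zero uniformly.*

Gaussians are elliptical, so Theorems 4.2 and 4.5 show that both orders are optimal. The bound on $M_N$ fails for $d=3$, where the uniform distribution on the sphere has uniform projections.

### 5.2 Distributions with unimodal projections

The largest natural null hypothesis is $M(P)=0$. Here the maximized dip again has the optimal order, but that order is different.

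**Theorem 5.2.** *Let $2\le d\le N$.*

1. *For every $P$, $\mathbb E|M_N-M(P)|\le C\sqrt{d/N}$ with an absolute constant $C$.*
2. *There is a $P_0$ with $M(P_0)=0$ such that, for every test of $P_0$ against $\{P:M(P)\ge\frac1{60}\sqrt{d/N}\}$, the worst-case error probabilities add up to at least $4/5$.*

## 6 Conclusions

The largest dip which projection pursuit finds in Gaussian noise coincides, to first order, with the smallest dip which any method can reliably detect. For the hidden directions of Definition 4.1, with signal strength measured by the dip, no other index can lower the worst-case threshold for detection or location by a constant factor. The order of the detection limit persists for elliptical noise in dimension at least four, but not for all noise with unimodal projections.

Our asymptotics are of first order and should not be used as finite-sample critical values. The exact constants in Section 5 remain open.

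## A Proofs

*Proof of Lemma 3.2.* For a unimodal distribution, the mass per unit length of $I_2$ is at least the smaller of those of $I_1$ and $I_3$. Every distribution at Kolmogorov distance less than $w/2$ from $\nu$ violates this. Hence $\mathrm D(\nu)\ge w/2$.

For the converse, choose $m'>m$ with $w+4m'<2\mathrm D(\nu)$. There is a continuous, piecewise linear distribution function $F$ within distance $m'$ of $\nu$, with knots $t_0<\dots<t_k$, which increases strictly from $0$ to $1$ on $[t_0,t_k]$. Put $e=w/2+m'$, so that $e<\mathrm D(F)\le1/2$.

Let $S_0,\dots,S_k$ minimize $\sum_j(S_j-S_{j-1})^2/(t_j-t_{j-1})$ subject to $|S_j-F(t_j)|\le e$. Let $\sigma_1,\dots,\sigma_k$ be the slopes of the linear interpolant, and set $\sigma_0=\sigma_{k+1}=0$. By optimality,
$$\sigma_{j+1}>\sigma_j\Rightarrow S_j=F(t_j)+e,\qquad\sigma_{j+1}<\sigma_j\Rightarrow S_j=F(t_j)-e.\tag{6}$$

All of $\sigma_1,\dots,\sigma_k$ are positive. Otherwise, take a maximal run of nonpositive slopes, from $t_i$ to $t_j$. If $i>0$ or $j<k$, then (6) gives $S_i<S_j$, a contradiction. If $i=0$ and $j=k$, the same contradiction follows from $S_0\le e<1-e\le S_k$.

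Now extend the first and last pieces until they reach $0$ and $1$. The result is a distribution function within $e$ of $F$, so it is not unimodal. Thus $\sigma_q<\lambda<\min(\sigma_p,\sigma_{p'})$ for some $p<q<p'$ and some $\lambda$ different from all slopes. Let $I_2$ be the maximal run of slopes below $\lambda$ which contains piece $q$. Let $I_1$ and $I_3$ be the adjacent maximal runs of slopes above $\lambda$. The slope increases at $x_0,x_2$ and decreases at $x_1,x_3$. By (6), these intervals form a valley of $F$ of size $2e$, and hence a valley of $\nu$ of size $2e-2m'=w$. □

*Proof of Lemma 3.4.* We have $\int\psi_s=\sum c_i=0$. The mean of $t^2$ over $(s_{i-1},s_i]$ is $q_i=(s_{i-1}^2+s_{i-1}s_i+s_i^2)/3$. Therefore
$$\int t^2\psi_s=c_3(q_3-q_2)-c_1(q_2-q_1)=\frac{s_1+s_2+s_3}3-\frac{s_0+s_1+s_2}3=\frac\ell3 .$$

Write $(x,y,z)=(l_1,l_2,l_3)$. Direct computation gives
$$A_s=\frac{x+z}{xyz},\qquad\|\psi_s\|_2^2=\frac{A_s\,\ell}{(x+y)(y+z)}=\frac{A_s\,\ell}{y\ell+xz}.$$
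We apply the inequality of arithmetic and geometric means three times:
$$(x+z)^2\ge4xz,\qquad(y\ell+xz)^3\ge\tfrac{27}4(y\ell)^2xz,\qquad\Big(\omega A_s+\frac\ell3\Big)^6\ge6^6\Big(\frac{\omega A_s}5\Big)^5\frac\ell3 .$$
The first two give $A_s^2(y\ell+xz)^3\ge27\ell^2$, that is, $A_s^5\ell\ge27\|\psi_s\|_2^6$. Inserting this into the third proves (1).

Equality holds if $x=z$, $y\ell=2xz$ and $\omega A_s/5=\ell/3$. Given $x=z$, the second condition means $y=(2-\sqrt3)\ell$. The third can then be met by scaling, since $A_s$ is proportional to $\ell^{-2}$. □

**Lemma A.1.** *Let $F$ have an even density $f$ which is nonincreasing in $|x|$. Let $0<\eta\le1/2$, and suppose that $|\nu(I)-F(I)|\le\eta F(I)+e$ for all $I=(x,y]$. If $\nu$ has a valley of size $w>e$ at level $\lambda$, then*

1. *$\int_{I_i}((1+\eta)f-\lambda)>0$ for $i=1,3$, and $(1+\eta)f>\lambda$ on $I_2$;*
2. *$w\le e+2\eta F(Z)$, where $Z=\{(1-\eta)f<\lambda<(1+\eta)f\}$.*

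*Proof.* The two integrals are at least $w-e$. So the interval $\{(1+\eta)f>\lambda\}$ meets both $I_1$ and $I_3$, and hence contains $I_2$. Furthermore, $w-e\le\int_{I_2}(\lambda-(1-\eta)f)$. On $I_2$, this integrand is at most $2\eta f$, and it is positive only on $Z$. □

*Proof of Lemma 3.5.* Apply Lemma A.1 with $f=\phi$, $\eta=Bh^2$, $w=bh^3$ and $e=w/2$. Write $Z\cap(0,\infty)=(z_-,z_+)$, so that $\lambda=(1+\eta)\phi(z_+)$. Then
$$z_+^2-z_-^2\le2\log\frac{1+\eta}{1-\eta}\le5\eta,\qquad z_+-z_-\ge\Phi(Z)\ge\frac{bh}{4B}.$$
Dividing gives $z_+\le20B^2h/b$. Also $I_2\subset(-z_+,z_+)$.

If $x_0\le-3z_+$, then
$$\int_{I_1}(\phi-\phi(z_+))\le\int_{-3z_+}^{z_+}(\phi-\phi(z_+))=-\tfrac83\phi_0z_+^3+O(z_+^5)<0,$$
contrary to Lemma A.1. So $x_0>-3z_+$, and likewise $x_3<3z_+$.

On this range, both $\phi$ and $\lambda$ equal $\phi_0+O(h^2)$. Therefore
$$bh^3\le\big|\nu(I_i)-\lambda|I_i|\big|\le O(h^2)|I_i|+bh^3/2 ,$$
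which bounds each $|I_i|/h$ from below. □

*Proof of Theorem 4.2.* **The valley.** Let $\omega=(1-\varepsilon/2)\omega_\star$ and $\beta=(1-\varepsilon/2)^{5/3}<1$. Take $s$ symmetric about $0$ with equality in (1), and define
$$g=\frac{\omega A_s+\ell/3}{\|\psi_s\|_2^2}\,\psi_s,\qquad r(x)=\frac{\phi_0h^2\,g(x/h)}{2\phi(x)} .$$
Then $r$ is even almost everywhere, and $r\in\mathcal R_B$ for a constant $B$. By (2), $\|g\|_2^2=8\beta/(5\phi_0)$.

Choose $\mu$ so that $g(t)-t^2-\mu$ has integral $-\omega$ over $(s_1,s_2]$. By symmetry, its integrals over the two outer intervals agree. Lemma 3.4 gives $\int\psi_s\,(g-t^2-\mu)=\omega A_s$, so both of them equal $\omega$.

For bounded $t$, the density of $Q_r$ at $ht$ is $\phi_0(1+h^2(g(t)-t^2)/2)+O(h^4)$. Hence $Q_r$ has a valley of size $\phi_0\omega h^3/2-O(h^5)$ at level $\phi_0(1+h^2\mu/2)$. By Lemma 3.2, $\mathrm D(Q_r)\ge(1-\varepsilon)\delta_N$ for large $N$.

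**Truncation.** Let $\mathbb E_0$ denote expectation under $\gamma^{\otimes N}$, and let $\Lambda_u=\prod_i(1+r(\langle u,X_i\rangle))$. By (3),
$$N\int r^2\phi=(1+o(1))\frac{Nh^5\phi_0\|g\|_2^2}4=(2\beta+o(1))L .$$
Since $\|r\|_\infty\to0$, under $P_{r,u}$ the variable $\log\Lambda_u$ has mean $(\beta+o(1))L$ and variance $O(L)$. Fix $\beta<\beta_1<\beta_2<1$, and put $\tilde\Lambda_u=\Lambda_u\mathbf 1\{\Lambda_u\le e^{\beta_1L}\}$. By Chebyshev's inequality, $\mathbb E_0\tilde\Lambda_u\to1$. This expectation does not depend on $u$.

**Correlations.** Let $u,v$ be independent and uniform on the sphere. Put $\rho=\langle u,v\rangle$ and $J=\mathbb E_0\tilde\Lambda_u\tilde\Lambda_v$. With $\phi_\rho$ the standard bivariate normal density of correlation $\rho$,
$$J\le\min\{e^{\beta_1L},e^{N|q(\rho)|}\},\qquad q(\rho)=\iint r(x)r(y)\phi_\rho(x,y)\,dx\,dy .$$
We claim that
$$|q(\rho)|\le C\,h^6\rho^2/\sqrt{1-\rho^2}.\tag{7}$$
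Note that $\int|r|=O(h^3)$. For $|\rho|\ge1/2$, the claim follows from $\phi_\rho\le1/(2\pi\sqrt{1-\rho^2})$. For $|\rho|\le1/2$, the derivative $\partial_\rho^2\phi_\rho$ is bounded on $[-1,1]^2$, so $q''=O(h^6)$. Since $q$ is even and $q(0)=0$, the claim follows again.

Let $V=-\frac{d-1}2\log(1-\rho^2)$. The variable $1-\rho^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which has an increasing likelihood ratio with respect to $\mathrm{Beta}(\frac{d-1}2,1)$. Hence $\mathbb P(V\ge x)\le e^{-x}$.

If $V<\beta_2L$, then $\sqrt{1-\rho^2}>h^{\beta_2}$. In that case, (3), (7) and $(d-1)\rho^2\le2V$ give
$$N|q(\rho)|\le\varepsilon_NV,\qquad\varepsilon_N=O\big(h^{1-\beta_2}\log(1/h)\big)\to0 .$$
Consequently
$$\mathbb E(J-1)_+\le e^{(\beta_1-\beta_2)L}+\frac1{1-\varepsilon_N}-1\to0 .$$
By Jensen's inequality, $\mathbb EJ\ge(\mathbb E_0\tilde\Lambda_u)^2\to1$. Therefore $\mathbb E|J-1|\to0$.

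**Conclusion.** It follows that $\mathbb E_0(\mathbb E_u\tilde\Lambda_u-1)^2\to0$. Since also $\mathbb E_0\mathbb E_u|\Lambda_u-\tilde\Lambda_u|\to0$, the likelihood ratio $\mathbb E_u\Lambda_u$ tends to $1$ in $L_1$. This is statement 1.

For statement 2, let $W_u=uu^T-I/d$. Its operator norm is at most $1$, and $\operatorname{tr}(W_uW_v)=\rho^2-1/d$ has mean zero. Using the Frobenius norm and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E\langle\hat u,u\rangle^2-\tfrac1d&=\mathbb E_0\mathbb E_u\big[\Lambda_u\,\hat u^TW_u\hat u\big]\le o(1)+\mathbb E_0\big\|\mathbb E_u\tilde\Lambda_uW_u\big\|_F\\&\le o(1)+\big(\mathbb E[J(\rho^2-\tfrac1d)]\big)^{1/2}\le o(1)+(\mathbb E|J-1|)^{1/2}=o(1).\qquad\square\end{aligned}$$

*Proof of Lemma 4.3.* By affine invariance we may take $G=\gamma$, and we may assume $\varepsilon<c$. The atoms of $P^a$ have mass at most $C^2h^5$. By Lemma 3.2, $P^a$ therefore has a valley of size $(2c-\varepsilon)h^3$.

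By (4), with $\eta$ a large multiple of $h^2$, Lemma 3.5 applies. So the three intervals have length $O(h)$, and hence $P^a$-mass $O(h)$. Their empirical masses have standard deviation $O(\sqrt{h/N})=O(h^3/\sqrt L)=o(h^3)$. With high probability they thus form a valley of $P_N^a$ of size $(2c-2\varepsilon)h^3$, and Lemma 3.2 gives the claim.

Finally, the triangle inequality in $L_2(\gamma)$ gives
$$\Delta(P_{r,u},\gamma)^2\le\int(\sqrt{1+r}-1)^2\phi\le\int r^2\phi\le B^3h^5.\qquad\square$$

*Proof of Proposition 4.4.* Let $P$ be the sampled distribution and $\mathcal A$ the set of directions in the statement. For large $N$ we have $P\le2\gamma$.

Let $\rho=\langle a,u\rangle$, and let $\xi$ be standard normal. The density of $P_{r,u}^a$ at $y$ is
$$\phi(y)\big(1+\mathbb E\,r(\rho y+\sqrt{1-\rho^2}\,\xi)\big),$$
and the expectation is at most $B^2h^3/\sqrt{1-\rho^2}$ in absolute value. In both cases of the proposition, $P^a$ therefore has density $(1+o(h^2))\phi$, uniformly in $y$ and in $a\in\mathcal A$.

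**From a dip to a contrast.** Assume that (5) holds and that $\mathrm D_X(a)>(1+\varepsilon)\delta_N$ for some $a\in\mathcal A$. The atoms of $P_N^a$ have mass at most $\tau^2$. By Lemma 3.2, $P_N^a$ has a valley of size $\phi_0\omega h^3/2$, where $\omega=(1+\varepsilon/2)\omega_\star$. By (4), with $\eta$ a large multiple of $h^2$, and by Lemma 3.5, its endpoints are $hs$ with $s\in T_K$ for a constant $K$.

Multiply the three valley inequalities by $c_i/l_i$ and add them. The level cancels, which gives the first of the following relations. The second follows from Lemma 3.4 by expanding $\phi$:
$$\int\psi_s(x/h)\,dP_N^a\ge\frac{\phi_0h^3}2\,\omega A_s,\qquad\int\psi_s(x/h)\,dP^a=-\frac{\phi_0h^3}2\cdot\frac\ell3+o(h^3).$$
Define
$$Y(a,s)=\frac1{\|\psi_s\|_2}\int\psi_s(x/h)\,d(P_N^a-P^a).$$
Then (1) and (2) yield
$$Y(a,s)\ge\big((1+\varepsilon/2)^{5/6}-o(1)\big)\sqrt{2\phi_0/5}\;h^3.\tag{8}$$

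**Discretization.** Fix $0<\zeta<1$. Take a maximal $\zeta h$-separated subset of $\mathcal A$ and a finite $\zeta$-net of $T_K$. Comparing volumes within a spherical shell shows that the first set has at most $2d(1+2/(\zeta h))^{d-1}$ points. By (3), the number of pairs of net points is at most $e^{(1+o(1))L}$.

Let $(a',s')$ be such a pair with $|a-a'|\le\zeta h$ and $|s-s'|\le\zeta$. Write $a=p+p'$ and $a'=p-p'$. Then $p\perp p'$, $|p|\ge1/2$ and $|p'|\le\zeta h$. The halfspaces $H_j=\{\langle a,x\rangle\le hs_j\}$ and $H_j'=\{\langle a',x\rangle\le hs_j'\}$ differ only where
$$|\langle p,x\rangle-hs_j|\le|\langle p',x\rangle|+\zeta h .$$
The two inner products are independent under $\gamma$, so this set has $P$-mass $O(\zeta h)$. Applying the first inequality of (4) to $H_j\setminus H_j'$ and $H_j'\setminus H_j$ gives
$$|(P_N-P)(H_j)-(P_N-P)(H_j')|=O(\sqrt\zeta\,h^3+h^5).$$

The same inequality gives $|(P_N-P)(H_i\setminus H_{i-1})|=O(h^3)$. Moreover, the coefficients $c_i/(l_i\|\psi_s\|_2)$ are Lipschitz on $T_K$. Thus
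$$|Y(a,s)-Y(a',s')|=O(\sqrt\zeta\,h^3+h^5),$$
with a constant independent of $\zeta$. For a small enough fixed $\zeta$, (8) therefore implies that some pair of net points satisfies
$$Y(a',s')\ge\theta\sqrt{2\phi_0/5}\;h^3,\tag{9}$$
where $\theta>1$ is a constant.

**Union bound.** For a fixed pair, $Y(a',s')$ is the mean of $N$ independent centered variables. They are bounded by a constant and have variance at most $(1+o(1))\phi_0h$. By Bernstein's inequality and (3), the probability of (9) is at most
$$\exp\Big(-(1-o(1))\frac{N\theta^2(2\phi_0/5)h^6}{2\phi_0h}\Big)=e^{-(\theta^2-o(1))L}.$$
The sum over all pairs tends to zero. □

*Proof of Theorem 4.5.* By affine invariance it suffices to consider $\gamma$. The upper bound is Proposition 4.4. For the sample of Theorem 4.2, Lemma 4.3 applied conditionally on $u$ gives $M_N\ge\mathrm D_X(u)\ge(1-2\varepsilon)\delta_N$ with high probability. By statement 1 of that theorem, the event $M_N\ge(1-2\varepsilon)\delta_N$ also has probability tending to one under $\gamma^{\otimes N}$. □

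*Proof of Theorem 4.6.* The level tends to zero by Theorem 4.5, and for part 3 by (5) in addition.

For part 1, Lemma 4.3 gives $\mathrm D_X(u)>(1+\varepsilon/2)\delta_N$ with high probability. By Proposition 4.4, with high probability all $a$ with $\sin\angle(a,u)\ge m_Nh$ have $\mathrm D_X(a)\le(1+\varepsilon/4)\delta_N$. Since $m_N\to\infty$ is arbitrary, $\sin\angle(\hat a,u)=O_P(h)$.

For parts 2 and 3, fix $a$ with $\mathrm D(P^a)\ge(1+3\varepsilon/4)\delta_N$. The Kolmogorov distance between $P_N^a$ and $P^a$ is $O_P(N^{-1/2})$, uniformly in $P$. Furthermore,
$$\sqrt N\,\delta_N=\kappa\big((d-1)\log(N/d)/N^{1/6}\big)^{3/5}.\tag{10}$$
Under the hypothesis of part 2 this tends to infinity, and the Lipschitz property of the dip proves the claim.

For part 3, if $\inf_G\Delta(P,G)>2\tau$, then the additional rule rejects whenever (5) holds. Otherwise Lemma 4.3 applies to $P$ and $a$. □

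*Proof of Corollary 4.7.* If $d/d_N\to\theta\in(0,\infty)$, then (10) tends to $c\,\theta^{3/5}$, and Theorem 4.5 applies. The remaining dimensions follow by monotonicity, because adding coordinates to the data cannot decrease $M_N$. □

*Proof of Theorem 5.1.* We show that $M(P')<Ch^3$ whenever $P$ is elliptical and $\Delta(P,P')\le3\tau$. By (5), this proves the first claim. It also proves the second, for the test which rejects when the $\Delta$-distance from $P_N$ to the elliptical class exceeds $\tau$.

By affine invariance, let $P$ be the law of $R\Theta$. A coordinate of $\Theta$ has density $k(y)=k_0(1-y^2)_+^{(d-3)/2}$, where
$$k_0^2=\frac{\Gamma(d/2)^2}{\pi\,\Gamma((d-1)/2)^2}\le\frac{d-1}{2\pi}\le d-3 .$$
Hence $k$ is absolutely continuous, and $-k'(y)\ge y\,k(y)^3$ for almost all $y>0$. Every projection of $P$ has the density $f(x)=\mathbb E[R^{-1}k(x/R)]$. By Tonelli's theorem and Jensen's inequality, $f$ is locally absolutely continuous on $(0,\infty)$ with
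$$-f'(x)\ge x\,\mathbb E\big[(R^{-1}k(x/R))^3\big]\ge xf(x)^3\quad\text{a.e.}$$
So $(f^{-2})'\ge2x$ almost everywhere on the part of $(0,\infty)$ where $f>0$.

Let $Z$ be as in Lemma A.1, and let $z_-\le z_+$ be the endpoints of $Z\cap(0,\infty)$. Integration gives
$$(z_+-z_-)^2\le z_+^2-z_-^2\le4\eta/\lambda^2,\qquad\text{so}\qquad F(Z)\le\frac{2\lambda(z_+-z_-)}{1-\eta}\le8\sqrt\eta .$$
Take $\eta=h^2$. By (4) and Lemma A.1, every valley of a projection of $P'$ has size at most $(18C_0^2+16)h^3$. The atoms of such a projection have mass at most $9\tau^2$. Lemma 3.2 completes the proof. □

*Proof of Theorem 5.2.* By the Lipschitz property of the dip, $|M_N-M(P)|\le\sup_H|P_N(H)-P(H)|$, where $H$ ranges over halfspaces. For a class of VC dimension $n$, the expectation of such a supremum is at most an absolute constant times $\sqrt{n/N}$ [Vershynin, 2018, Theorem 8.3.23]. Here $n=d+1$, which proves part 1.

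For part 2, let $(i,j)$ be a uniform ordered pair of distinct indices, let $\xi,\xi'$ be uniform signs, and let $U$ be uniform on $(0,1)$, all independent. Let $P_0$ be the law of
$$X=U(\xi e_i+2\xi'e_j).$$
Each projection of $P_0$ is a mixture of uniform distributions on possibly degenerate intervals with an endpoint at $0$. As in Khinchine's classical representation, such a mixture is unimodal. Thus $M(P_0)=0$.

Let $\chi$ take the values $0,-1,1$ on the successive thirds of $(0,1)$, and put $\theta=\sqrt{3(d-1)/(8N)}<1$. For $v\in\{\pm1\}^d$, reweight $(i,j,\xi,\xi',U)$ by the density $1+\theta\,\xi\xi'v_iv_j\,\chi(U)$. Call the resulting law of $X$ $P_v$.

Under $P_v$, the variable $\langle v,X\rangle$ falls in $(0,1]$, $(1,2]$ and $(2,3]$ with probabilities $1/3$, $(1-\theta)/12$ and $(1+\theta)/12$. This is a valley of size $\theta/12$ at level $1/12$. Hence $M(P_v)\ge\theta/24\ge\frac1{60}\sqrt{d/N}$.

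Now let $v,v'$ be independent and uniform, and put $S=\langle v,v'\rangle$. For $N$ copies of $(i,j,\xi,\xi',U)$, the likelihood ratio averaged over $v$ has second moment
$$\mathbb E\Big(1+\frac{2\theta^2}3\cdot\frac{S^2-d}{d(d-1)}\Big)^N\le e^{-1/4}\,\mathbb E\,e^{S^2/(4d)}\le\sqrt2\,e^{-1/4}<1.11 .$$
Here we used that the even moments of $S/\sqrt d$ are at most those of a standard normal variable. The total variation distance between $P_0^{\otimes N}$ and $\mathbb E_vP_v^{\otimes N}$ is therefore at most $\frac12\sqrt{0.11}<\frac15$. □
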